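\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}

\begin{document}
\title[Near-optimal self-concordant barriers]{Near-optimal self-concordant barriers are intractable unless NP has small circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $\delta\in(0,1)$. We show that, unless $\NP\subseteq\Ppoly$, no polynomial-time algorithm evaluates self-concordant barriers of parameter at most $(1-\delta)n$ for all spectrahedral cones in $\R^n$ that possess one of parameter $n^\delta$. If integer factoring has no polynomial-size circuits, then the same gap occurs for one explicit sequence of spectrahedra, however the barriers are chosen. Parameter $n$ is always attainable.
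\end{abstract}
\maketitle

\section{Introduction}

In the theory of Nesterov and Nemirovskii \cite{NN}, a self-concordant barrier with parameter $\nu$ for a convex set $K\subseteq\R^n$ lets one minimize a linear function over $K$ in $O(\sqrt{\nu}\log(1/\varepsilon))$ Newton steps. One therefore wants a barrier that has a small parameter and is easy to compute. The optimal parameter $\nu(K)$ is at most $n$ when $K$ contains no line \cite{LY}, and it is often far smaller. For the Lorentz cone it is $2$.

Lim \cite{Lim} proved that recognizing self-concordance is NP-hard, and pointed out that this does little harm because barriers are constructed rather than tested. We show here that the construction can be intractable too. Fix $\delta\in(0,1)$. Unless $\NP\subseteq\Ppoly$, no polynomial-time algorithm, given a linear matrix inequality for a cone with $\nu(K)\le n^\delta$, can evaluate \emph{any} barrier for it of parameter at most $(1-\delta)n$, even to within additive error one (Theorem~\ref{thm:find}). For cones given by a membership algorithm, this happens in fixed dimensions and with $n^\delta$ replaced by $7\log_2n+O(1/\delta)$ (Theorem~\ref{thm:dim}). We will also see that it is NP-hard to tell $\nu(K)\le2$ from $\nu(K)\ge(1-\delta)n$ for spectrahedral cones (Theorem~\ref{thm:approx}).

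One might still hope that each particular set has an efficient near-optimal barrier, which is only hard to discover. Our main result rules this out, assuming that some two disjoint NP languages cannot be separated by polynomial-size circuits. The assumption holds if factoring has no such circuits. We write down one sequence of spectrahedra that have barriers of parameter at most $n^\delta$, but for which no sequence of barriers of parameter at most $(1-\delta)n$ has polynomial-size circuits (Theorem~\ref{thm:fixed}).

Lee and Yue \cite{LY} describe the construction of efficiently computable barriers with nearly optimal parameter as largely open. If optimality refers to the worst set of dimension $n$, much is known. Lee and Sidford \cite{LS} reach $n$ up to logarithmic factors for polytopes, and Song and Zhang \cite{SZ} have recently done so for spectrahedra. The entropic barrier has parameter $n$ \cite{Ch}, and its values can be approximated in randomized polynomial time \cite[Section~2.2]{BE}. Our results concern optimality for the given set. Under the assumptions above, they show that the universal bound $n$ cannot in general be beaten by a constant factor, even where much better barriers exist. The lower bounds in \cite{NN,GT,H,BCLL,PH} apply to barriers regardless of their cost of evaluation, and so do not yield such a gap. We know of no earlier result that does.

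The idea is that a barrier for a product of cones must divide its parameter among the factors, and the division can be read off from its values. Our factors are all Lorentz cones, except that one has a corner whose location encodes a clique. A barrier that cannot tell which factor this is must provide for a corner in each. Nesting the construction multiplies what such a barrier must provide, but only adds to what is really needed. The clique is encoded by the cubic form used in \cite{N03,Lim}.

\section{Self-concordant barriers and their parameters}\label{sec:sc}

Norms are Euclidean, and Frobenius for matrices. A \emph{domain} is a closed convex set with nonempty interior. A \emph{spectrahedron} is the solution set of a linear matrix inequality (\textsc{lmi}).

\begin{definition}[Nesterov--Nemirovskii]
Let $\nu\ge1$. A \textbf{$\nu$-barrier} for a domain $K$ is a convex function $F\in C^3(\inte K)$ that tends to $+\infty$ at every boundary point of $K$ and satisfies
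\begin{equation}\label{eq:sc}
[\nabla^3F(x)(h,h,h)]^2\le4[\nabla^2F(x)(h,h)]^3,\qquad[\nabla F(x)(h)]^2\le\nu\,\nabla^2F(x)(h,h)
\end{equation}
for all $x\in\inte K$ and all $h$. The infimum of the $\nu$ for which such an $F$ exists is denoted by $\nu(K)$.
\end{definition}

We need the following standard facts; see \cite[Chapter~2 and Proposition~5.1.5]{NN} and \cite[Chapter~4]{N04}. Let $F$ be a $\nu$-barrier for $K$, let $x\in\inte K$ and $y\in K$, and write $\|h\|_x^2=\nabla^2F(x)(h,h)$.
\begin{enumerate}[(B1)]
\item If $\|h\|_x<1$, then $x+h\in\inte K$.
\item $\nabla F(x)(y-x)\le\nu$. If $\nabla F(x)(y-x)\ge0$, then $\|y-x\|_x\le3\nu$.
\item $F(\mu x+(1-\mu)y)\le F(x)+\nu\log(1/\mu)$ for $0<\mu\le1$.
\item The inequalities \eqref{eq:sc} at a point are preserved under sums of convex functions, with the parameters adding. Composing $F$ with an affine map whose image meets $\inte K$ gives a $\nu$-barrier for the preimage of $K$. If a coordinate projection has bounded fibres in $K$, then minimizing $F$ over the fibres gives a $\nu$-barrier for the image of $K$.
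\item A linear or convex quadratic inequality has a $1$-barrier, a Lorentz cone has a $2$-barrier, and the cone of $k\times k$ positive semidefinite matrices has a $k$-barrier.
\end{enumerate}

\section{Maximizing a convex function over a sphere}\label{sec:lock}

The combinatorial input to our construction takes the following form.

\begin{definition}
Let $0<\gamma\le1/3$ be rational. A \textbf{lock} with margin $\gamma$ is a convex, positively homogeneous function $N$ on a Euclidean space with $0\le N(X)\le2\|X\|$. It is \textbf{sealed} if $N(X)\le(1-\gamma)\|X\|$ for all $X$. A \textbf{key} is an $X$ with $\|X\|\le1-\gamma$ and $N(X)=1$. The lock has \textbf{cost} $k$ if its epigraph has a $k$-barrier.
\end{definition}

A lock is $2$-Lipschitz, and a sealed lock has no key.

Let $G=(V,E)$ be a graph with $k$ vertices, let $\kappa\ge3$, and put $\gamma=1/(8\kappa^2)$. On the space of symmetric $k\times k$ matrices with $X_{ij}=0$ whenever $\{i,j\}\notin E$, so in particular on the diagonal, define the \emph{graph lock}
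\[
N(X)=\frac{2\kappa-1}{2\kappa-2}\,\lambda_{\max}(X).
\]
It has cost $k$ by (B5).

\begin{lemma}\label{lem:graph}
If $G$ has no $\kappa$-clique, then the graph lock is sealed. Every $\kappa$-clique yields a rational key.
\end{lemma}

\begin{proof}
The Motzkin--Straus theorem \cite{MS} says that the maximum of $2\sum_{\{i,j\}\in E}x_ix_j$ over the unit simplex is $1-1/\omega$, where $\omega$ is the clique number. So for a unit vector $u$, Cauchy--Schwarz gives
\[
(u^\top Xu)^2\le2\|X\|^2\sum\nolimits_{\{i,j\}\in E}u_i^2u_j^2\le(1-1/\omega)\|X\|^2.
\]
If $\omega\le\kappa-1$, then $\sqrt{1-1/\omega}\le(2\kappa-3)/(2\kappa-2)$. Hence $N(X)\le(1-(2\kappa-2)^{-2})\|X\|\le(1-\gamma)\|X\|$.

Given a $\kappa$-clique, let $X$ have entries $2/(2\kappa-1)$ on its edges and zero elsewhere. Then $N(X)=1$ and $\|X\|^2=1-(2\kappa-1)^{-2}\le(1-\gamma)^2$.
\end{proof}

For fixed dimensions we use a second lock. Let $\psi$ be a Boolean formula in $c$ variables and put $\gamma=4^{-c}/40$. Read an assignment $w$ as an integer in $[0,2^c)$, and let $X_w=(1-\zeta^2,2\zeta)/(1+\zeta^2)$ with $\zeta=w/2^c$. The \emph{planar lock} on $\R^2$ is
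\[
N(X)=\max\bigl(\{(1-\gamma)\|X\|\}\cup\{X_w^\top X/(1-\gamma):w\text{ satisfies }\psi\}\bigr).
\]
It is sealed if $\psi$ is unsatisfiable, and $(1-\gamma)X_w$ is a key if $w$ satisfies $\psi$. It has cost $3$, since its epigraph is a pointed cone in $\R^3$ \cite{LY}.

The unit vectors $X_w$ are at angles at least $2^{-c}$ from each other. The term of $w$ can exceed $(1-\gamma)\|X\|$ only if the angle $\vartheta$ between $X$ and $X_w$ satisfies $\vartheta^2/5\le1-\cos\vartheta<2\gamma$, which forces $\vartheta<2^{-c}/2$. So only the $X_w$ nearest to $X$ in angle matters, and it can be found by bisection. Thus $N(X)^2$ is computable in polynomial time for rational $X$.

\section{Complexity theory for barriers}\label{sec:ct}

We measure complexity in bit operations. An algorithm \emph{evaluates} a barrier $F$ if, at every rational interior point $x$, it returns a rational number within $1$ of $F(x)$. Algorithms may be nonuniform, so polynomial time and polynomial-size circuits are interchangeable below. This covers bounded-error randomized algorithms \cite{Ad}. Two disjoint languages $A_0,A_1$ are \emph{separable} if there are polynomial-size circuits that output $b$ on every string of $A_b$, for $b=0,1$; see \cite{GS} for the uniform version of this notion.

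A good barrier will not solve a hard problem for us outright. It will only produce a list of guesses that are never all correct. The next lemma shows that this is enough. It is a variant of the theorem that membership comparable sets have small circuits \cite{ABG,Og}, and we prove it by a next-bit argument \cite{Yao} and minimax.

\begin{lemma}\label{lem:guess}
Let $T_\ell\subseteq\{0,1\}^\ell$ and $J=O(\log\ell)$. Let each $a\in T_\ell$ have a label $b(a)\in\{0,1\}$ and a witness string $w(a)$ of polynomial length. Suppose there are polynomial-size circuits $g_1,\dots,g_J$ with the following properties.
\begin{enumerate}[\upshape(i)]
\item The circuit $g_s$ reads $a_1,\dots,a_J$ and the labels and witnesses of $a_1,\dots,a_{s-1}$, and outputs a bit.
\item For all $a_1,\dots,a_J\in T_\ell$ there is an $s$ with $g_s\ne b(a_s)$.
\end{enumerate}
Then polynomial-size circuits compute $b$ on $T_\ell$.
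\end{lemma}

\begin{proof}
Draw $a_1,\dots,a_J$ independently from any distribution on $T_\ell$. Let $\pi_s$ be the probability that the first $s$ guesses are correct. Since $\pi_0=1$ and $\pi_J=0$, there is a least $s\ge1$ with $\pi_s<3^{-s}$. Put $f=-(-1)^{g_s}$ if the first $s-1$ guesses are correct, and $f=0$ otherwise. Then
\[
\mathbb{E}\bigl[f\cdot(-1)^{b(a_s)}\bigr]=\pi_{s-1}-2\pi_s\ge3^{-s}\ge3^{-J}.
\]
Fix all strings other than $a_s$, with their labels and witnesses, so that this bound is retained. Now $f$ is a circuit in $a_s$ alone, with values in $\{-1,0,1\}$ and with size bounded by a polynomial that does not depend on the distribution.

By the minimax theorem, some distribution on such circuits has $\mathbb{E}[f(a)(-1)^{b(a)}]\ge3^{-J}$ for every $a\in T_\ell$. By Hoeffding's inequality and a union bound, some sum of $O(9^J\ell)$ of them has sign $(-1)^{b(a)}$ for every $a\in T_\ell$.
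\end{proof}

\section{A tree of cones}\label{sec:tree}

Fix positive integers $D,r,m$ and a system of locks $N_{j,i}$, for $1\le j\le D$ and $1\le i\le r$, with common margin $\gamma$ and cost $k$. Put $M=4/\gamma$.

Consider the rooted tree in which each node of depth less than $D$ has $r$ children and each node of depth $D$ has $m$ children. It has
\[
\Lambda=r^Dm
\]
leaves. Write $|u|$ for the depth of $u$. The nodes of depths $1,\dots,D$ are \emph{gates}. A gate $u$ of depth $j$ that is the $i$th child of its parent carries the lock $N_u=N_{j,i}$.

Each node $u$ other than the root has a real variable $t_u$. Each gate also has a variable $X_u$ in the space of its lock. The \emph{block} $y_u=(t_u,z_u)$ consists of all variables of $u$ and its descendants. Thus $z_u=(X_u,(y_v)_{v\text{ child of }u})$ for a gate, and $z_u$ is empty for a leaf. Let $y$ be the vector of all variables, and let $e_u$ be the unit vector of $t_u$.

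For a real number $\beta$, define
\[
\tau_u=t_u\quad\text{if }|u|=1,\qquad\tau_v=t_v+M\bigl(\tau_u-N_u(X_u)+\beta\bigr)\quad\text{if $v$ is a child of the gate $u$}.
\]
Explicitly, with the sum taken over the gates strictly above $v$,
\begin{equation}\label{eq:tau}
\tau_v=t_v+\sum\nolimits_uM^{|v|-|u|}\bigl(t_u-N_u(X_u)+\beta\bigr).
\end{equation}
So $\tau_v$ is concave in $(y,\beta)$ and nondecreasing in $\beta$. Our constraints, one for each node other than the root, are
\begin{equation}\tag{$C_u$}
\|z_u\|\le\tau_u.
\end{equation}
Let $K(\beta)$ be the set of $y$ satisfying all of them, and let $K=K(0)$.

The set $K$ is a closed pointed convex cone. It is the product, over the nodes of depth one, of cones $K_u$ defined recursively as follows. For a leaf, $K_u=[0,\infty)$. For a gate, $y_u\in K_u$ if and only if
\begin{equation}\label{eq:rec}
\|z_u\|\le t_u\quad\text{and}\quad y_v+M\bigl(t_u-N_u(X_u)\bigr)e_v\in K_v\ \text{ for every child }v.
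\end{equation}

\begin{lemma}\label{lem:shield}
Let $\beta\ge0$. Suppose that a gate $u$ satisfies $(C_u)$ and $N_u(X_u)\le(1-\gamma)\tau_u+\beta$. Then $(C_v)$ holds for every descendant $v$ of $u$.
\end{lemma}

\begin{proof}
Put $a=\tau_u$. For every strict descendant $v$, the quantities $|t_v|$, $\|z_v\|$ and $\|X_v\|$ are at most $a$. A child $v$ of $u$ has $\tau_v\ge-a+M\gamma a=3a$. If a gate $v$ below $u$ has $\tau_v\ge3a$, then its children $v'$ have $\tau_{v'}\ge-a+M(3a-2a)\ge3a$. Hence $\tau_v\ge3a\ge\|z_v\|$ throughout.
\end{proof}

In particular, $K_u$ is a Lorentz cone if $N_u$ is sealed. For an arbitrary lock, the lemma applied to the subtree at $u$ gives
\begin{equation}\label{eq:inner}
\|z_u\|\le t_u/3\quad\Longrightarrow\quad y_u\in K_u.
\end{equation}
So $e_u\in\inte K_u$, and $K$ is a domain.

Call the system \emph{unambiguous} if for each $j$ there is an $i_j$ such that every $N_{j,i}$ with $i\ne i_j$ is sealed. The indices $i_j$ determine a path of gates $u_1,\dots,u_D$. Let $R$ be the set of children of the root and of $u_1,\dots,u_D$. It consists of $Dr$ gates and $m$ leaves.

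\begin{proposition}\label{prop:upper}
If the system is unambiguous, then $K$ has a barrier with parameter $D(k+2r)+m$.
\end{proposition}

\begin{proof}
Every node outside $R$, other than the root, lies below a gate of $R$ that is off the path and hence sealed. By Lemma~\ref{lem:shield}, the constraints $(C_u)$ with $u\in R$ define $K$.

Introduce variables $\xi_j\ge N_{u_j}(X_{u_j})$, and replace $N_{u_j}(X_{u_j})$ by $\xi_j$ in these constraints. We obtain $D$ epigraphs of locks, $Dr$ Lorentz constraints and $m$ linear constraints. They hold strictly when $y=\sum_{|u|=1}e_u$ and the $\xi_j$ are small and positive. Their solution set projects onto $K$. The fibres are bounded, because a leaf constraint contains every $\xi_j$ with a negative coefficient. Now apply (B4) and (B5).
\end{proof}

For graph locks and fixed $D$, the cone $K$ is a spectrahedron with a rational \textsc{lmi} computable in time polynomial in $k,\kappa,r,m$. To see this, note that $\|z\|$ is the largest eigenvalue of $\left[\begin{smallmatrix}0&z^\top\\z&0\end{smallmatrix}\right]$, where we list both copies of each off-diagonal entry of a matrix variable in $z$. Also
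\[
\lambda_{\max}(A)+\lambda_{\max}(A')=\lambda_{\max}(A\otimes I+I\otimes A'),
\]
as used in \cite{NPS}. By \eqref{eq:tau}, each $(C_u)$ bounds a positive combination of at most $D+1$ largest eigenvalues by a linear function. So it is an \textsc{lmi} of order at most $(2n+1)k^D$, where $n=\dim K$.

\section{Descending the tree with a barrier}\label{sec:descent}

We now show that a barrier with parameter at most $\Lambda-1$ reveals information about the locks. Put
\[
\alpha=\frac{\gamma}{5(r+m)},\qquad\theta=\frac{\alpha}{M},\qquad W=\log\frac4\theta,\qquad\varepsilon=\Bigl(\frac\theta4\Bigr)^{(D+3)\Lambda^2},\qquad\beta_0=\frac{\varepsilon\alpha^{D+1}}{2M^D}.
\]
Note that $W\ge4$. Call a closed convex set $K'$ \emph{admissible} if
\[
K\cap\{\|y\|\le1\}\subseteq K'\subseteq K(\beta_0).
\]
The cone $K$ itself is admissible. The extra freedom is needed in Section~\ref{sec:fixed}.

Let $F$ be a barrier for an admissible $K'$. The \emph{descent} starts at the point $y=\alpha\sum_{|u|=1}e_u$, with $u_0$ the root. At the start of round $j$, every child $v$ of $u_{j-1}$ has block $\sigma e_v$, where $\sigma=\alpha^j$. The round has three steps.
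\begin{enumerate}[(1)]
\item Shrink these blocks from $\sigma e_v$ to $\varepsilon\sigma e_v$, one after another. Let $\Delta_v$ be the increase in $F$ when $v$ is shrunk. Compute each $\Delta_v$ to within $2$ by evaluating $F$.
\item Let $u_j$ be a child with the least computed value, and \emph{name} its lock. Return to the point just before $u_j$ was shrunk.
\item If a key $X$ for the named lock is supplied, replace the block of $u=u_j$ by
\[
y_u^{+}=\bigl(\sigma,\ \sigma X,\ (\alpha\sigma e_v)_{v\text{ child of }u}\bigr)
\]
and go to the next round. Otherwise stop.
\end{enumerate}
The points involved have bit length polynomial in $D$, $\Lambda$, the dimension, and the bit lengths of $\gamma$ and the keys. The proof below shows that they lie in $\inte K'$.

\begin{proposition}\label{prop:descent}
Let $F$ be a $\nu$-barrier for an admissible set, with $\nu\le\Lambda-1$. If keys are supplied in rounds $1,\dots,D-1$, then the lock named in round $D$ has no key.
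\end{proposition}

\begin{proof}
Suppose it has one. Supply it, and carry out step (1) once more, for the $m$ leaves below $u_D$. Let $u_{D+1}$ be a leaf among them with the least $\Delta_v$. We bound $\Delta_{u_{D+1}}$ from above and from below.

\emph{Freezing the other variables.} Let $u$ be any node shrunk in round $j$, and let $\sigma=\alpha^j$. Freeze all variables outside its block at their values just before $u$ is shrunk. We claim that any $y_u\in K_u$ with $t_u\le2\sigma$ completes to a point of $K$ of norm less than $1$, and that this point is in $\inte K$ if $y_u\in\inte K_u$.

Indeed, the siblings $v$ of $u$ have blocks in $\inte K_v$, and these blocks and $y_u$ have norm at most $4\sigma$. If the parent $u'$ is a gate, then $t_{u'}=\sigma/\alpha=N_{u'}(X_{u'})$ and
\[
\|z_{u'}\|\le(1-\gamma)t_{u'}+4(r+m)\sigma<t_{u'}.
\]
By \eqref{eq:rec}, $y_{u'}$ lies in $K_{u'}$, and in its interior if $y_u\in\inte K_u$. Repeat this up to the root, where $\|y\|\le4r\alpha<1$. This proves the claim.

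Write $f(y_u)$ for the value of $F$ at the completed point. Let $x,x'\in\inte K_u$ have $t_u$-coordinates at most $\sigma$, and let $0<\mu\le1/2$. If $x'-\mu x\in K_u$, then the claim applies to $(x'-\mu x)/(1-\mu)$. So by (B3),
\begin{equation}\label{eq:compare}
x'-\mu x\in K_u\quad\Longrightarrow\quad f(x')\le f(x)+\nu\log(1/\mu).
\end{equation}

\emph{The upper bound.} Take $u=u_j$ with $j\le D$. Let $y_u^-$ be obtained from $y_u^+$ by shrinking all children of $u$. Both points lie in $\inte K_u$ by \eqref{eq:rec}. We have $\sigma e_u-y_u^+/4\in K_u$ by \eqref{eq:inner}.

We also have $y_u^--\theta\varepsilon\sigma e_u\in K_u$. For this point, the shift in \eqref{eq:rec} is $-M\theta\varepsilon\sigma=-\varepsilon\alpha\sigma$, which moves every child block to $0$. Moreover, $\|z_u\|\le(1-4\gamma/5)\sigma\le(1-\theta\varepsilon)\sigma$.

Applying \eqref{eq:compare} to both relations gives
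\[
\sum\nolimits_{v\text{ child of }u}\Delta_v=f(y_u^-)-f(y_u^+)\le f(\varepsilon\sigma e_u)-f(\sigma e_u)+\nu W=\Delta_u+\nu W.
\]
In round $1$ the whole point is multiplied by $\varepsilon$. Since $0\in K'$, the increments of that round sum to at most $\nu\log(1/\varepsilon)$ by (B3). In every round the chosen increment exceeds the average by at most $4$, and $\nu W+4\le\Lambda W$. Therefore
\begin{equation}\label{eq:up}
\Delta_{u_{D+1}}\le\frac\nu\Lambda\log\frac1\varepsilon+(D+1)\Lambda W.
\end{equation}

\emph{The lower bound.} Take $u=u_{D+1}$ and $\sigma=\alpha^{D+1}$, so that $f$ is a function of the single variable $t=t_u$. Every gate $u'$ above $u$ has $t_{u'}=N_{u'}(X_{u'})$. So with $\beta=\beta_0$, equation \eqref{eq:tau} gives $\tau_u\le t+\varepsilon\sigma$. The completed point thus lies outside $K'$ for $t<-\varepsilon\sigma$, and inside $K'$ for $0\le t\le2\sigma$.

By (B1), $f''(t)\ge(t+\varepsilon\sigma)^{-2}$ for $0<t\le\sigma$. By (B2), $f'(\sigma)\le\nu/\sigma$. Hence $f'(t)\le(\nu+1)/\sigma-1/(t+\varepsilon\sigma)$ for $0<t\le\sigma$. Integrating over $[\varepsilon\sigma,\sigma]$ gives
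\begin{equation}\label{eq:low}
\Delta_{u_{D+1}}\ge\log\frac1\varepsilon-\nu-2\ge\log\frac1\varepsilon-\Lambda W.
\end{equation}
Since $\nu\le\Lambda-1$, the bounds \eqref{eq:up} and \eqref{eq:low} imply $\log(1/\varepsilon)\le(D+2)\Lambda^2W$. This contradicts the choice of $\varepsilon$.
\end{proof}

The descent can use gradients in place of values. Each $\Delta_u$ is an increment of the convex function $t\mapsto f(te_u)$, whose derivative is at most $\nu/t$ in absolute value on $(0,\sigma]$ by (B2). A Riemann sum on a geometric grid of ratio $1+1/P$ gives $\Delta_u$ with error $O(\nu\log(1/\varepsilon)/P)$. Our hardness results for evaluation therefore also apply to algorithms that compute $\nabla F$ to $b$ binary places in time polynomial in $b$ and the input length.

\section{Complexity of evaluating a near-optimal barrier}\label{sec:find}

Fix $\delta\in(0,1)$ and put $D=\lceil21/\delta\rceil$. Let $A_0,A_1\in\NP$, not necessarily disjoint. Let $T_\ell$ be the set of strings of length $\ell$ that lie in exactly one of them, and label $a\in T_\ell$ by the $b$ with $a\in A_b$.

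By the Cook--Levin theorem, we can construct in time polynomial in $\ell$ two formulas $\Phi_0(p,w)$ and $\Phi_1(p,w)$ in conjunctive normal form such that a string $a$ of length $\ell$ lies in $A_b$ if and only if $\Phi_b(a,\cdot)$ is satisfiable. By repeating literals and clauses, we may assume that each has exactly $c\ge\max(\ell,3)$ clauses of three literals. Put
\[
q=\lceil\log_2c\rceil,\qquad r=2^q,\qquad\kappa=qc,\qquad k=3\kappa,\qquad m=k^3,\qquad L=Dq\ell,
\]
and identify $\{1,\dots,r\}$ with $\{0,1\}^q$.

Take $Dq$ groups $p_{j,s}$ of $\ell$ Boolean variables each. For $1\le j\le D$ and $i\in\{0,1\}^q$, form the conjunction of the formulas $\Phi_{i_s}(p_{j,s},w_s)$ over $s=1,\dots,q$, with disjoint groups of variables $w_s$. Let $G_{j,i}$ be its graph in Karp's reduction \cite{Ka}. The $k$ vertices are the occurrences of literals, and two are adjacent if they lie in different clauses and are not negations of each other.

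Given $\varphi=(a_{j,s})\in\{0,1\}^L$, obtain $G_{j,i}(\varphi)$ by deleting all edges at those literals that are made false by setting $p=\varphi$. This graph has a $\kappa$-clique if and only if $a_{j,s}\in A_{i_s}$ for all $s$, and satisfying assignments yield such a clique. Let $K_\varphi$ be the cone built from the graph locks of the $G_{j,i}(\varphi)$. The system is unambiguous whenever no $a_{j,s}$ lies in $A_0\cap A_1$.

There are at most $2r^D$ gates, each with at most $k^2$ variables. So for large $\ell$ the dimension $n$ of $K_\varphi$ satisfies $c^D\le\Lambda\le n\le(1+3/k)\Lambda$. This remains true if no edges are deleted and $L$ more variables are added. In both cases, for large $\ell$,
\begin{equation}\label{eq:size}
D(k+2r)+m+1\le c^4,\qquad L\le c^2,\qquad c^{21}\le n^\delta,\qquad(1-\delta)n\le\Lambda-1.
\end{equation}

\begin{lemma}\label{lem:reduce}
Suppose that for all large $\ell$ and all $\varphi\in T_\ell^{Dq}$ there is a barrier $F_\varphi$, with parameter at most $\Lambda-1$, for some set admissible for $K_\varphi$. Suppose also that $F_\varphi(y)$ can be evaluated from $(\varphi,y)$ in polynomial time. Then polynomial-size circuits compute the label on $T_\ell$.
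\end{lemma}

\begin{proof}
Take satisfying assignments as witnesses, and order the $J=Dq=O(\log\ell)$ strings $a_{j,s}$ lexicographically by $(j,s)$. If round $j$ of the descent names the lock $N_{j,i}$, guess that $a_{j,s}$ has label $i_s$, for each $s$. If these $q$ guesses are correct, the witnesses of $a_{j,1},\dots,a_{j,q}$ supply a key and the descent continues. Otherwise, let all later guesses be $0$.

Each guess is computed in polynomial time from $\varphi$ and the labels and witnesses of earlier strings. By Proposition~\ref{prop:descent}, the guesses are never all correct. So Lemma~\ref{lem:guess} applies.
\end{proof}

We can now treat the following problem. Its solver may choose the barrier in any way, depending on the \textsc{lmi} but not on the point.

\begin{problem}\label{prob:eval}
Given a rational \textsc{lmi} defining a pointed cone $K\subseteq\R^n$ with nonempty interior and $\nu(K)\le n^\delta$, and given a rational $x\in\inte K$, evaluate at $x$ a barrier for $K$ with parameter at most $(1-\delta)n$.
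\end{problem}

\begin{theorem}\label{thm:find}
Let $\delta\in(0,1)$. Unless $\NP\subseteq\Ppoly$, no polynomial-time algorithm solves Problem~\ref{prob:eval} for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Let $A_b$ consist of the pairs of formulas $(\psi_0,\psi_1)$ with $\psi_b$ satisfiable, in an encoding that allows padding. For $\varphi\in T_\ell^{Dq}$ and large $\ell$, Proposition~\ref{prop:upper} and \eqref{eq:size} give $\nu(K_\varphi)\le n^\delta$. So an algorithm for Problem~\ref{prob:eval} meets the hypotheses of Lemma~\ref{lem:reduce}. We obtain polynomial-size circuits that pick the satisfiable formula from any pair containing exactly one.

We finish with the self-reduction used for selective sets \cite{Se}. Given $\psi$, apply the circuits to the two formulas obtained by fixing its first variable, keep the one picked, and repeat. If both are satisfiable, either choice will do. So if $\psi$ is satisfiable, we end with a satisfying assignment, which we can check.
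\end{proof}

With planar locks the gap becomes exponential, and the dimension need not grow with the input.

\begin{theorem}\label{thm:dim}
Let $\delta\in(0,1)$ and $m=\lceil7/\delta\rceil$, and fix $n=2^D(m+6)-6$ with any integer $D\ge1$. There is a family of pointed cones in $\R^n$ with nonempty interior, given by finite descriptions from which membership of a rational point can be decided in polynomial time, with the following property. Unless $\NP\subseteq\Ppoly$, no polynomial-time algorithm evaluates barriers of parameter at most $(1-\delta)n$ for all cones in the family with $\nu(K)\le7\log_2n+m$.
\end{theorem}

\begin{proof}
Take $r=2$, and let the locks at depth $j$ be the planar locks of a pair $(\psi_{j,0},\psi_{j,1})$, with all formulas padded to the same number of variables. The formulas describe the cone. Testing $(C_u)$ amounts to finding the sign of a sum of a bounded number of rational multiples of square roots of rationals, which takes polynomial time.

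The dimension is $2^Dm+3(2^{D+1}-2)=n$, and $(1-\delta)n\le2^D(m-1)\le\Lambda-1$. If each pair contains exactly one satisfiable formula, then Proposition~\ref{prop:upper} gives $\nu(K)\le7D+m\le7\log_2n+m$. The proofs of Lemma~\ref{lem:reduce} and Theorem~\ref{thm:find} now apply with $q=1$.
\end{proof}

\section{Inapproximability of optimal barrier parameter}

The inapproximability result in \cite{Lim} concerns the self-concordance constant of a given function at a point. We consider instead the number $\nu(K)$, which lies between $2$ and $n$ for a pointed cone of dimension $n\ge2$. A tree with a single gate shows that nearly this whole range is hard to resolve. The reduction rests on the hardness of testing whether a spectrahedron contains a ball, which goes back to Ben-Tal and Nemirovski \cite{BN}.

\begin{theorem}\label{thm:approx}
Let $\delta\in(0,1)$. For pointed cones $K\subseteq\R^n$ with nonempty interior given by rational \textsc{lmi}s, it is NP-hard under Karp reduction to distinguish $\nu(K)\ge(1-\delta)n$ from $\nu(K)\le2$.
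\end{theorem}

\begin{proof}
Let $G$ be a graph with $k$ vertices and let $3\le\kappa\le k$. Adding isolated vertices, we may assume that $k$ is large. Use the graph lock of $G$ with $D=r=1$ and $m=k^3$, so that $n\le k^3+k^2$. If $G$ has no $\kappa$-clique, then $K$ is a Lorentz cone by Lemmas~\ref{lem:graph} and~\ref{lem:shield}. If $G$ has one, then the only lock has a key. By Proposition~\ref{prop:descent}, $\nu(K)\ge m-1\ge(1-\delta)n$.
\end{proof}

\section{Complexity of barriers for fixed spectrahedra}\label{sec:fixed}

For the cones $K_\varphi$, a short hint, namely the path $u_1,\dots,u_D$, identifies a good barrier. To make hints useless, we place all $2^L$ cones in a single spectrahedron, one at each vertex of a cube.

Keep the notation $D,q,r,k,m,L$ of Lemma~\ref{lem:reduce}, and assume from now on that $A_0\cap A_1=\varnothing$. Then every $\varphi\in\{0,1\}^L$ gives an unambiguous system. Fix a path for each $\varphi$, and let $R(\varphi)$ be the corresponding set $R$.

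Build the variables $y$ from the graphs $G_{j,i}$, with no edges deleted, and add real variables $p=(p_1,\dots,p_L)$. Let $P_{i,b}$ be the orthogonal projection of $y$ onto those entries of the matrices $X_u$ whose edges are deleted when $\varphi_i=b$. The cone $K_\varphi$ lies in the subspace $Y_\varphi=\bigcap_i\ker P_{i,\varphi_i}$.

Let $S$ be the set of $x=(p,y)$ such that
\begin{equation}\label{eq:ties}
\|y\|\le1,\qquad\|P_{i,0}y\|\le p_i,\qquad\|P_{i,1}y\|\le1-p_i\qquad(i=1,\dots,L),
\end{equation}
and such that every $(C_u)$ holds with
\[
\beta=\beta(p)=128\sum\nolimits_{i=1}^Lp_i(1-p_i).
\]
This set is compact and convex, and its points have $p\in[0,1]^L$ and $\|x\|^2\le L+1$. All constraints are strict when $p\in(0,1)^L$ and $y$ is a small positive multiple of $\sum_{|u|=1}e_u$.

By Section~\ref{sec:tree}, each $(C_u)$ has the form $A(x)\succeq a\|p\|^2I$, with $A$ affine and $a\ge0$. A Schur complement turns this into an \textsc{lmi}. So $S$ has a rational \textsc{lmi} computable in time polynomial in $\ell$.

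\begin{proposition}\label{prop:glue}
For large $\ell$, the set $S$ has a barrier with parameter at most $c^{21}$.
\end{proposition}

\begin{proof}
We build a barrier near each vertex of the cube and then glue these barriers together. Define the affine function
\[
d_\varphi(p)=\sum\nolimits_{\varphi_i=0}p_i+\sum\nolimits_{\varphi_i=1}(1-p_i).
\]
On the cube it is the $\ell^1$-distance to $\varphi$, so the regions $d_\varphi<1/2$ are disjoint there. If $\varphi$ is a nearest vertex to $p$, in particular if $d_\varphi(p)\le1/2$, then $\beta(p)\ge64\,d_\varphi(p)$.

\emph{The local barriers.} Let $S_0$ be defined by \eqref{eq:ties} and the constraints $(C_u)$ of depth one. It has a barrier $H_0$ with parameter $\nu_0=2+4L+2r$.

Let $S_\varphi$ be defined only by the constraints $(C_u)$ with $u\in R(\varphi)$ and $|u|\ge2$, where $\beta=\beta(p)$ and $p\in\R^L$ is unrestricted. It has a barrier $H_\varphi$ with parameter $\nu_1=D(k+2r)+m+1$. This follows as in Proposition~\ref{prop:upper}, with one more variable $\xi_0\le\beta(p)$ replacing $\beta$. The fibres remain bounded because $\xi_0$ has a positive coefficient in the leaf constraints.

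We use two observations.
\begin{enumerate}[(a)]
\item If $\|y\|\le2$ and $\beta\ge8$, then every $(C_v)$ with $|v|\ge2$ is strict. Indeed, each bracket in \eqref{eq:tau} is at least $2$, so $\tau_v\ge2M-2>2$.
\item Where $d_\varphi\le1/2$, the sets $S$ and $S_0\cap S_\varphi$ coincide. To see this, take a point of $S_0\cap S_\varphi$ in this region and a gate $u\in R(\varphi)$ off the path. By \eqref{eq:ties}, zeroing the deleted entries of $X_u$ changes it by at most $d_\varphi(p)$ and does not increase its norm. The lock of $u$ is sealed on the resulting matrices. Hence $N_u(X_u)\le(1-\gamma)\|X_u\|+2d_\varphi(p)\le(1-\gamma)\tau_u+\beta(p)$, and Lemma~\ref{lem:shield} gives the remaining constraints.
\end{enumerate}

\emph{The transition regions.} Let $Z_\varphi=\{x\in S:1/4\le d_\varphi(p)\le1/3\}$. This set is nonempty and convex, and $\beta\ge16$ on it. Since $\|\nabla\beta\|\le384\sqrt L$ on $[-1,2]^L$, observation (a) shows that the ball of radius $\rho=1/(48L)$ about any point of $Z_\varphi$ lies in $S_\varphi$.

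Put $U=3\nu_1/\rho$. Apply (B2) to the points $x\pm\rho h$, with $h$ a unit vector, and then use \eqref{eq:sc}. We find that on $Z_\varphi$ the first three derivatives of $H_\varphi$ along $h$ are at most $U$, $U^2$ and $2U^3$ in absolute value. Add a constant to $H_\varphi$ so that it vanishes at some point of $Z_\varphi$. Then $|H_\varphi|\le2U\sqrt{L+1}$ on $Z_\varphi$.

Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/3,\infty)$. The $j$th derivative of $\chi(d_\varphi)$ along a unit vector is $O(L^{j/2})$ for $j\le3$, and $L\le U$. By the Leibniz rule, there is a bound $B=O(U^3)$, with $B\ge1$, for the absolute values of the first three derivatives of $\chi(d_\varphi)H_\varphi$ along unit vectors on $Z_\varphi$. The implied constant is absolute.

\emph{Gluing.} Since $S\subseteq S_0\cap S_\varphi$ for every $\varphi$, the function
\begin{equation}\label{eq:barrier}
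F(x)=H_0(x)+\sum_{\varphi\in\{0,1\}^L}\chi(d_\varphi(p))\,H_\varphi(x)+B\|x\|^2
\end{equation}
is $C^3$ on $\inte S$. Near any point, at most one term of the sum is nonzero.

At a point of $Z_\varphi$, consider $Q=\chi(d_\varphi)H_\varphi+B\|x\|^2$. Along a unit vector, its second derivative is at least $B$. Its first and third derivatives are at most $3B\sqrt{L+1}$ and $B$ in absolute value. So $Q$ satisfies \eqref{eq:sc} there with parameter $9B(L+1)$. The same is true of $B\|x\|^2$ everywhere on $S$.

Outside all the $Z_\varphi$, the function $F$ is locally either $H_0+B\|x\|^2$ or $H_0+H_\varphi+B\|x\|^2$. By (B4), $F$ is therefore convex and satisfies \eqref{eq:sc} throughout $\inte S$, with parameter
\[
\nu_0+\nu_1+9B(L+1)=O(\nu_1^3L^4)=O(c^{20}),
\]
where we have used \eqref{eq:size}.

It remains to check that $F$ tends to $+\infty$ at each $x\in\partial S$. The convex functions $H_0$ and $H_\varphi$ are bounded below on the bounded set $\inte S$, which settles the case $x\in\partial S_0$. Suppose $x\in\inte S_0$. If $d_\varphi(p)\ge1/8$ for all $\varphi$, then $\beta(p)\ge8$, and (a) would put $x$ in $\inte S$. So $d_\varphi(p)<1/8$ for some $\varphi$. By (b), $x\in\partial S_\varphi$. Near $x$ we have $\chi(d_\varphi)=1$, so $F$ tends to $+\infty$ with $H_\varphi$.
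\end{proof}

At a given point, formula \eqref{eq:barrier} has only three nonzero terms. But writing down the middle one requires the path of the nearest vertex. The next theorem shows that every barrier of parameter at most $(1-\delta)n$ must in effect contain this information.

\begin{theorem}\label{thm:fixed}
Let $\delta\in(0,1)$ and let $A_0,A_1\in\NP$ be disjoint. There are compact spectrahedra $S^{(\ell)}\subseteq\R^{n_\ell}$ with nonempty interior, with $n_\ell\ge\ell$ and rational \textsc{lmi}s computable in time polynomial in $\ell$, such that the following hold.
\begin{enumerate}[\upshape(i)]
\item For all large $\ell$, the set $S^{(\ell)}$ has a barrier with parameter at most $n_\ell^\delta$.
\item Suppose that for all large $\ell$ the set $S^{(\ell)}$ has a barrier with parameter at most $(1-\delta)n_\ell$, and that these barriers can be evaluated by circuits of size polynomial in $\ell$ and the bit length of the point. Then $A_0$ and $A_1$ are separable by polynomial-size circuits.
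\end{enumerate}
\end{theorem}

\begin{proof}
Let $S^{(\ell)}$ be the set $S$ above. Part (i) follows from Proposition~\ref{prop:glue} and \eqref{eq:size}.

For (ii), let $F$ be the given barrier. For $\varphi\in\{0,1\}^L$, obtain $p^\varphi$ by moving each coordinate of $\varphi$ into the interval $(0,1)$ by $\eta=\beta_0/(128L)$. This point has polynomial bit length, and $0\le\beta(p^\varphi)\le\beta_0$. Consider the slice
\[
K'=\{y\in Y_\varphi:(p^\varphi,y)\in S\}.
\]
It is contained in $K_\varphi(\beta_0)$. Conversely, let $y\in K_\varphi$ with $\|y\|\le1$. Then $P_{i,\varphi_i}y=0$, and the constraints of depth one give $\|P_{i,1-\varphi_i}y\|\le1/\sqrt2\le1-\eta$. So \eqref{eq:ties} holds and $y\in K'$. Hence $K'$ is admissible for $K_\varphi$.

The affine subspace $\{p^\varphi\}\times Y_\varphi$ meets $\inte S$. By (B4) and \eqref{eq:size}, the restriction $F_\varphi=F(p^\varphi,\cdot)$ is a barrier for $K'$ with parameter at most $\Lambda-1$. Lemma~\ref{lem:reduce} now gives polynomial-size circuits for the label on $T_\ell=(A_0\cup A_1)\cap\{0,1\}^\ell$.
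\end{proof}

Let $A_b$ be the set of pairs $(a,i)$ such that the $i$th bit of the ordered prime factorization of the integer $a$ is $b$. These are disjoint NP languages, and circuits separating them factor integers. We obtain the following.

\begin{corollary}
Assume that integer factoring has no polynomial-size circuits. For each $\delta\in(0,1)$ there is a polynomial-time constructible sequence of compact spectrahedra, of dimensions $n\to\infty$, that have barriers of parameter at most $n^\delta$, but have no sequence of barriers of parameter at most $(1-\delta)n$ that can be evaluated by polynomial-size circuits.
\end{corollary}

\section{Conclusion}

Optimizing over the spectrahedra in this article is ordinary semidefinite programming, and our results do not make it hard. Nor do they bound from below the number of steps that an interior-point method actually takes. They concern the guarantee that a barrier parameter provides. Under the stated assumptions, the best guarantee that exists for a set and the best one that can be computed may differ by a factor of order $n^{1-\delta}$ in the parameter.

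We do not know whether the conclusion of the last corollary follows from $\NP\not\subseteq\Ppoly$ alone. We also do not know whether $n^\delta$ can be replaced by a constant in Theorems~\ref{thm:find} and~\ref{thm:fixed}.

\begin{thebibliography}{99}
\bibitem{Ad} L.~Adleman, Two theorems on random polynomial time, \emph{Proc. 19th FOCS} (1978), 75--83.
\bibitem{ABG} A.~Amir, R.~Beigel, and W.~Gasarch, Some connections between bounded query classes and non-uniform complexity, \emph{Inform. and Comput.} \textbf{186} (2003), 104--139.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski, Robust convex optimization, \emph{Math. Oper. Res.} \textbf{23} (1998), 769--805.
\bibitem{BCLL} S.~Bubeck, M.~B.~Cohen, Y.~T.~Lee, and Y.~Li, An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time, \emph{Proc. 50th STOC} (2018), 1130--1137.
\bibitem{BE} S.~Bubeck and R.~Eldan, The entropic barrier: a simple and optimal universal self-concordant barrier, arXiv:1412.1587.
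\bibitem{Ch} S.~Chewi, The entropic barrier is $n$-self-concordant, arXiv:2112.10947.
\bibitem{GS} J.~Grollmann and A.~L.~Selman, Complexity measures for public-key cryptosystems, \emph{SIAM J. Comput.} \textbf{17} (1988), 309--335.
\bibitem{GT} O.~G\"uler and L.~Tun\c{c}el, Characterization of the barrier parameter of homogeneous convex cones, \emph{Math. Program.} \textbf{81} (1998), 55--76.
\bibitem{H} R.~Hildebrand, A lower bound on the barrier parameter of barriers for convex cones, \emph{Math. Program.} \textbf{142} (2013), 311--329.
\bibitem{Ka} R.~M.~Karp, Reducibility among combinatorial problems, in \emph{Complexity of Computer Computations}, Plenum, 1972, 85--103.
\bibitem{LS} Y.~T.~Lee and A.~Sidford, Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves, arXiv:1910.08033.
\bibitem{LY} Y.~T.~Lee and M.-C.~Yue, Universal barrier is $n$-self-concordant, \emph{Math. Oper. Res.} \textbf{46} (2021), 1129--1148.
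\bibitem{Lim} L.-H.~Lim, Self-concordance is NP-hard, arXiv:1303.7455.
\bibitem{MS} T.~S.~Motzkin and E.~G.~Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, \emph{Canad. J. Math.} \textbf{17} (1965), 533--540.
\bibitem{N03} Yu.~Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper, 2003.
\bibitem{N04} Yu.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.
\bibitem{NPS} J.~Nie, P.~A.~Parrilo, and B.~Sturmfels, Semidefinite representation of the $k$-ellipse, in \emph{Algorithms in Algebraic Geometry}, Springer, 2008, 117--132.
\bibitem{Og} M.~Ogihara, Polynomial-time membership comparable sets, \emph{SIAM J. Comput.} \textbf{24} (1995), 1068--1081.
\bibitem{PH} V.~Pirau and R.~Hildebrand, Improving the lower bound on the barrier parameter, arXiv:2612.13010.
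\bibitem{Se} A.~L.~Selman, P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP, \emph{Math. Systems Theory} \textbf{13} (1979), 55--65.
\bibitem{SZ} Z.~Song and R.~Zhang, A matrix Lee--Sidford barrier and faster semidefinite programming, arXiv:2611.30757.
\bibitem{Yao} A.~C.~Yao, Theory and applications of trapdoor functions, \emph{Proc. 23rd FOCS} (1982), 80--91.
\end{thebibliography}

\end{document}
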